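# A SHORT PROOF OF THE REGRET BOUND FOR ONLINE MDPS WITH REAL-TIME IMPROVING PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the regret bound of Decoupling Optimistic Online Mirror Descent (DOOMD), an algorithm for episodic Markov decision processes whose cost predictions are revised during each episode. The proof differentiates the normalizing constant of the weight update twice in the learning rate and completes a square. This one calculation replaces both the error analysis of the cumulative predictions and the regret theorem for optimistic mirror descent. It keeps the original leading constant, removes the truncation term, and covers layer-dependent rates and stochastic transitions at once.

## 1 INTRODUCTION

This paper concerns a learner that crosses a layered Markov decision process (MDP) $T$ times and receives a fresh forecast of the remaining costs before every move. A commuter whose navigation system revises its travel times at each junction is an example. The paper *Learning with Real-Time Improving Predictions in Online MDPs*, cited below as [A], proposes the DOOMD algorithm for this problem. Its main result, Theorem 5.4, is the bound

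$$\mathbf R_T\le O\left(\sqrt{2\Big(\sum_{l}\ln|\mathcal X^{l+1}|\Big)\Big(\sum_{l}[(L-l)\epsilon_l]^2\Big)T}+\delta(L-1)T\right).\tag{1}$$

Here $\mathcal X^0,\dots,\mathcal X^L$ are the layers, $\epsilon_l$ bounds the error of the forecast received on layer $l$, and $\delta>0$ is a truncation parameter.

The difficulty is that the cost of a road depends on later turns, which depend on forecasts that have not yet arrived. DOOMD therefore predicts costs-to-go under one policy and incurs them under another. The proof in [A] bounds this mismatch by an induction over layers that uses strong convexity. It then inserts the result into a regret theorem for optimistic mirror descent.

Neither step is needed. The advantages of a policy average to zero under that policy, whatever the learning rate. Differentiating this identity supplies the only information about later decisions that enters the leading term of the regret. For the rest, smoothness is enough.

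**Contribution.** We prove (1) with leading constant 1 and with a term independent of $T$ in place of $\delta(L-1)T$. The same proof gives the versions with layer-dependent rates and stochastic transitions (Theorems 5.6 and C.3 of [A]). It consists of a standard telescoping sum and one second derivative. It uses no occupancy measures, Bregman divergences or earlier regret bounds, and its only outside tool is Taylor's theorem.

**Organization.** Section 2 reviews earlier work, Sections 3 and 4 recall the model and the algorithm, and Section 5 states the results. Appendix A contains the whole proof. Appendix B, which that proof does not use, makes the lower-order term explicit.

**Notations.** Sums over $l$ run from $0$ to $L-1$. We write $h_l=L-l$ for the number of moves left on layer $l$.

## 2 RELATED WORKS

### 2.1 Online learning in MDPs

Running an experts algorithm on the action values of each state goes back to Even-Dar et al. (2009) and, for layered problems, Neu et al. (2010). The analysis rests on the performance difference identity (Kakade & Langford, 2002), of which Proposition 5.1 of [A] is a form. Jonckheere et al. (2025) give a concise account of this reduction. Bounding regret through normalizing constants is classical (Cesa-Bianchi & Lugosi, 2006), and Agarwal et al. (2021) do so for natural policy gradient. Our Proposition 5.1 combines these known ideas.

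### 2.2 Utilization of predictions

Optimistic mirror descent is due to Chiang et al. (2012) and Rakhlin & Sridharan (2013). Fei et al. (2020) apply it state by state and, like DOOMD, evaluate the prediction under an intermediate policy.

For a single decision point, Daskalakis et al. (2021, Lemma 4.1) bound the regret of optimistic exponential weights by a difference of two variances, and Ha (2026) derives such a bound from the curvature of a soft-min potential. The same difference appears in our second derivative. Those bounds involve the realized losses, so applying them to DOOMD still requires an estimate of the mismatch described above.

To our knowledge, [A] contains the only earlier proof of (1). The step we add is to let the realized action values vary with the learning rate and then eliminate their derivative. The device used for this, differentiating a mean-zero identity, is familiar from score-function calculations.

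## 3 MODEL

The finite state space has layers $\mathcal X^0=\{x^0\},\mathcal X^1,\dots,\mathcal X^L$. A state $x\in\mathcal X^l$ with $l<L$ has at most $n_l$ actions. Action $a$ leads to a state of $\mathcal X^{l+1}$ drawn from a known distribution $P(\cdot|x,a)$. In the main model of [A], an action is the choice of a next state, so one takes $n_l=|\mathcal X^{l+1}|$. The stochastic extension in [A] tacitly keeps this bound on the number of actions.

Episode $t$ has costs $c_t(x,a)\in[0,1]$, revealed when it ends. On reaching layer $l$, the learner receives predictions $M_t^l(x,a)\in[0,1]$ for all pairs on layers $l,\dots,L-1$, with

$$|M_t^l(x,a)-c_t(x,a)|\le\epsilon_l .$$

Costs and predictions are exogenous and otherwise arbitrary.

For a policy $\pi$ and a cost function $f$, define the costs-to-go by

$$Q^\pi[f](x,a)=f(x,a)+\sum_yP(y|x,a)V^\pi[f](y),\qquad V^\pi[f](x)=\sum_a\pi(a|x)Q^\pi[f](x,a),\tag{2}$$

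with $V^\pi[f]=0$ on $\mathcal X^L$. On layer $l$, each is the expectation of a sum of $h_l$ values of $f$. A learner that follows the policy $w_t$ in episode $t$ has regret

$$\mathbf R_T=\max_\pi\sum_{t=1}^T\big(V^{w_t}[c_t](x^0)-V^\pi[c_t](x^0)\big).$$

## 4 ALGORITHM

DOOMD keeps a base policy $g_t$ and plays a corrected policy $w_t$. Both are uniform in episode 1. With learning rate $\eta_l>0$ on layer $l$, the updates at $x\in\mathcal X^l$ are

$$\begin{aligned}
m_t(x,a)&=Q^{g_t}[M_t^l](x,a), & w_t(a|x)&\propto g_t(a|x)\,e^{-\eta_lm_t(x,a)} &&(t\ge2),\\
Q_t(x,a)&=Q^{w_t}[c_t](x,a), & g_{t+1}(a|x)&\propto g_t(a|x)\,e^{-\eta_lQ_t(x,a)} &&(t\ge1).
\end{aligned}\tag{3}$$

This is Algorithm 1 of [A] with its entropic minimizations written in closed form. There $m_t$ is the cumulative prediction $\tilde M_t^l$, and $Q_t$ is the cumulative cost $\tilde c_t^l$. Both lie in $[0,h_l]$.

**The normalizer.** Let $V_t=V^{w_t}[c_t]$, and let $D_t(x,a)=V_t(x)-Q_t(x,a)$ be the advantage of action $a$. Since $V_t(x)$ does not depend on $a$, the second update reads

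$$g_{t+1}(a|x)=\frac{g_t(a|x)\,e^{\eta_lD_t(x,a)}}{Z_t(x)},\qquad Z_t(x)=\sum_ag_t(a|x)\,e^{\eta_lD_t(x,a)}.\tag{4}$$

## 5 REGRET ANALYSIS

### 5.1 Fixed learning rate

**Reduction to the normalizer.** The regret is small whenever the numbers $Z_t(x)$ do not much exceed 1.

**Proposition 5.1** *For all positive learning rates,*

$$\mathbf R_T\le\sum_l\Big[h_l+\frac1{\eta_l}\Big(\ln n_l+\max_{x\in\mathcal X^l}\sum_{t=2}^T\ln Z_t(x)\Big)\Big].$$

**Size of the normalizer.** The next lemma is the only place where the predictions enter.

**Lemma 5.2** *Let $\eta_l=\alpha_ls$ for every $l$, where $\alpha_l>0$ and $0<s\le1$. There is a constant $K$, depending only on $L$ and $\alpha_0,\dots,\alpha_{L-1}$, such that for all $t\ge2$, $l<L$ and $x\in\mathcal X^l$,*

$$Z_t(x)\le1+\tfrac12(\eta_lh_l\epsilon_l)^2+Ks^3 .$$

**Algorithm performance.** Taking $s=1/\sqrt T$ gives the regret bound.

**Theorem 5.3** *For every $T\ge1$, DOOMD with rates $\eta_l=\alpha_l/\sqrt T$ satisfies*

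$$\mathbf R_T\le\sqrt T\sum_l\Big(\frac{\ln n_l}{\alpha_l}+\frac{\alpha_l(h_l\epsilon_l)^2}{2}\Big)+C,$$

*where $C=\sum_l(h_l+K/\alpha_l)$ depends only on $L$ and $\alpha_0,\dots,\alpha_{L-1}$.*

The two corollaries below follow by substituting the rates of [A]. As there, the denominators in these rates are assumed nonzero.

**Corollary 5.4 (Theorems 5.4 and C.3 of [A])** *With the common rate $\eta=\sqrt{2\sum_l\ln n_l\big/\big(T\sum_l(h_l\epsilon_l)^2\big)}$,*

$$\mathbf R_T\le\sqrt{2\Big(\sum_l\ln n_l\Big)\Big(\sum_l(h_l\epsilon_l)^2\Big)T}+C .$$

This proves (1) for every $\delta\ge0$. The $O(\cdot)$ in (1) refers to growth in $T$. The proof in [A] also discards a term that is bounded in $T$ and depends, as $C$ does, on $L$, the $n_l$ and the $\epsilon_l$.

**Flexible learning rates.** Each layer can also be tuned separately. A layer with $n_l=1$ has $D_t=0$ whatever its rate, and is left out of the sums.

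**Corollary 5.5 (Theorem 5.6 of [A])** *With $\eta_l=\sqrt{2\ln n_l/T}\,/(h_l\epsilon_l)$,*

$$\mathbf R_T\le\sum_lh_l\epsilon_l\sqrt{2T\ln n_l}+C .$$

### 5.2 Dynamically updated learning rates

A separate result, Theorem 5.8 of [A], concerns a variant for unknown $\epsilon_l$. The variant starts from $\eta_l=\sqrt{\ln n_l/(8T)}\,/h_l$. It halves the rate at $x$ when the errors $\max_a|m_t(x,a)-Q_t(x,a)|$ add up to more than $2/\eta_l^2=16h_l^2T/\ln n_l$.

Each error is at most $h_l$. So no halving occurs if $\ln n_l\le16h_l$ for all $l$, which holds whenever every $n_l\le8\cdot10^6$. In that case Theorem 5.3, with $\epsilon_l\le1$, gives

$$\mathbf R_T\le4\sum_lh_l\sqrt{T\ln n_l}+C .$$

We make no claim about this variant for larger $n_l$.

**Comparison.** The bound stated in [A] has a further factor $\epsilon_l$ in each summand, and this cannot hold. Take $L=1$, two actions with constant costs 0 and 1, and exact predictions. For $t\le1/\eta_0$, the worse action has probability at least $1/(1+e^{\eta_0t})>1/4$. The regret is therefore $\Omega(\sqrt T)$, although $\epsilon_0=0$ and $\delta(L-1)T=0$.

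## 6 CONCLUSION

The regret bound of DOOMD follows from the second derivative of its normalizer at learning rate zero. At that point the played policy equals the base policy, so the forecast errors simply add along a trajectory. The mismatch between the two policies falls into the Taylor remainder, whose total contribution is bounded in $T$.

## REFERENCES

[A] Anonymous. Learning with real-time improving predictions in online MDPs. Manuscript under double-blind review.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In *COLT*, 2012.

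C. Daskalakis, M. Fishelson, and N. Golowich. Near-optimal no-regret learning in general games. In *NeurIPS*, 2021.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736, 2009.

Y. Fei, Z. Yang, Z. Wang, and Q. Xie. Dynamic regret of policy optimization in non-stationary environments. In *NeurIPS*, 2020.

J. Ha. A horizon-independent regret bound for Optimistic Hedge in general-sum games. arXiv:2609.22839, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

M. Jonckheere, C. Mignacco, and G. Stoltz. Policy optimization via Adv2: Adversarial learning on advantage functions. *Transactions on Machine Learning Research*, 2025.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

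G. Neu, A. György, and C. Szepesvári. The online loop-free stochastic shortest-path problem. In *COLT*, 2010.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

J. Schulman, S. Levine, P. Moritz, M. Jordan, and P. Abbeel. Trust region policy optimization. In *ICML*, 2015.

## APPENDIX A. PROOFS

### Proof for Proposition 5.1

Multiply the updates (4) over $t$ and take logarithms. Since $g_1(a|x)\ge1/n_l$ and $g_{T+1}(a|x)\le1$, every pair $(x,a)$ on layer $l$ satisfies

$$\eta_l\sum_{t=1}^TD_t(x,a)\le\ln n_l+\sum_{t=1}^T\ln Z_t(x).\tag{5}$$

Let $(x_l,a_l)_l$ be a trajectory of any fixed policy $\pi$. By (2),

$$\mathbb E\sum_lD_t(x_l,a_l)=\mathbb E\sum_l\big[V_t(x_l)-V_t(x_{l+1})-c_t(x_l,a_l)\big]=V_t(x^0)-V^\pi[c_t](x^0).$$

Sum over $t$ and apply (5) to each $(x_l,a_l)$. For the first episode, $D_1\le h_l$ gives $\ln Z_1(x)\le\eta_lh_l$. □

### Proof for Lemma 5.2

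Freeze $g_t$, $c_t$ and $m_t$ at their actual values, drop the index $t$, and let $s$ vary over $[0,1]$. Write $\langle\cdot\rangle_y$ for the average over $a\sim g(\cdot|y)$. By (2)–(4), the quantities $Q$, $V$, $D=V-Q$ and $Z=Z(x)$ become functions of $s$, determined by

$$Q=c+PV,\qquad V(y)=\frac{\langle e^{-\alpha_ksm}Q\rangle_y}{\langle e^{-\alpha_ksm}\rangle_y}\quad(y\in\mathcal X^k),\qquad Z=\langle e^{\alpha_lsD}\rangle_x .\tag{6}$$

These formulas build $Z$ from bounded data by $O(L)$ nested sums, products, exponentials, averages with fixed weights, and divisions by functions that are at least $e^{-\alpha_kL}$. Each operation keeps the derivatives of order at most three bounded, and an average does so regardless of its number of terms. Hence $|Z'''|\le6K$ on $[0,1]$, where $K$ depends only on $L$ and the $\alpha_k$.

Now write $\alpha=\alpha_l$ and $\langle\cdot\rangle=\langle\cdot\rangle_x$. The formula for $V(x)$ in (6) says that

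$$\langle e^{-\alpha sm}D\rangle=0\quad\text{for all }s .$$

From here on, evaluate $Q$, $V$, $D$ and $D'$ at $s=0$. The last identity and its derivative give

$$\langle D\rangle=0,\qquad\langle D'\rangle=\alpha\langle mD\rangle=\alpha\langle(m-V)D\rangle ,$$

where the final step holds because $V$ does not depend on the action. Thus $Z(0)=1$ and $Z'(0)=\alpha\langle D\rangle=0$. Completing the square, with $D+(m-V)=m-Q$,

$$Z''(0)=\alpha^2\langle D^2\rangle+2\alpha\langle D'\rangle=\alpha^2\big\langle(m-Q)^2-(m-V)^2\big\rangle .$$

At $s=0$, the recursion (6) is that of the policy $g$. So $m-Q=Q^g[M^l-c]$ at $x$, which is at most $h_l\epsilon_l$ in absolute value. Therefore $Z''(0)\le(\alpha h_l\epsilon_l)^2$, and Taylor's theorem gives the claim. □

### Proof for Theorem 5.3

With $s=1/\sqrt T$, Lemma 5.2 and $\ln z\le z-1$ give

$$\sum_{t=2}^T\ln Z_t(x)\le\tfrac12(\alpha_lh_l\epsilon_l)^2+K/\sqrt T .$$

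Insert this into Proposition 5.1. □

## APPENDIX B. EXPLICIT CONSTANTS

The proofs in [A] pass through explicit finite-$T$ estimates, its Equations (31) and (33). For comparison, we record an explicit bound that also follows from Proposition 5.1.

**Proposition B.1** *For all positive rates and all $T\ge1$,*

$$\mathbf R_T\le\sum_l\Big[h_l+\frac{\ln n_l}{\eta_l}+\frac{\eta_lT}{2}b_l^2\Big],\qquad b_l=h_l\epsilon_l+\sum_{k=l+1}^{L-1}\eta_kh_k^2 .$$

The estimates in [A] have twice the sum in $b_l$. They omit a charge for the first episode, here $\sum_lh_l$, but some charge is necessary. In the example of Section 5.2, that episode alone contributes regret $1/2$, however small $\epsilon_0$ is.

### Proof for Proposition B.1

Fix $t\ge2$ and $x\in\mathcal X^l$, and drop the index $t$. On layer $k$, (3) gives $w\ge e^{-\eta_kh_k}g\ge(1-\eta_kh_k)g$. Couple a trajectory of $w$ with a trajectory of $g$, both starting from $(x,a)$, so that at each common state their actions agree with the largest possible probability. (Schulman et al. (2015) use the same coupling.) They first separate on layer $k>l$ with probability at most $\eta_kh_k$, and their costs then differ by at most $h_k$. Together with $|Q^g[M^l-c]|\le h_l\epsilon_l$, this gives $|Y|\le b_l$ for $Y=m-Q$ at $x$.

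Let $\mathbb E$ denote the average over $a\sim w(\cdot|x)$. Then $g=we^{\eta_lm}/\mathbb Ee^{\eta_lm}$ and $V=\mathbb EQ$, so

$$Z(x)=\frac{\mathbb Ee^{\eta_l(D+m)}}{\mathbb Ee^{\eta_lm}}\le\mathbb Ee^{\eta_l(Y-\mathbb EY)}\le e^{\eta_l^2b_l^2/2}.$$

The first inequality is Jensen's, applied to the denominator. The second is the lemma of Hoeffding (1963): if $|Y|\le b$, then $\mathbb Ee^{\eta(Y-\mathbb EY)}\le e^{\eta^2b^2/2}$ for every real $\eta$. Proposition 5.1 now gives the bound. □
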